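# On Harmonically Bounded Cake Cutting with Connected Pieces: A One-Round Protocol and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cake cutting in the Robertson–Webb model when the whole cake must be allocated and each of the $n$ agents must receive a single interval. Under this requirement, proportionality costs $O(n\log n)$ queries, whereas no finite protocol achieves envy-freeness for $n\ge3$. Mehra and Psomas placed the Complement Harmonically Bounded (CHB) hierarchy between these two notions. Its top level, CHB-$n$, asks that no agent value any $m$ pieces of other agents at more than $\frac{m}{m+1}$ in total. Their protocol uses $O(n^4)$ queries and produces disconnected pieces.

We prove that the entire hierarchy can be achieved exactly with connected pieces. A single round of $O(n^3)$ cut queries, followed by a finite exhaustive search, yields a connected CHB-$n$ allocation. For CHB-$k$, $O(kn^2)$ queries suffice. The cubic bound is optimal among one-round protocols, even randomized ones with constant success probability.

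We also show that CHB-$n$ lies exactly on a threshold. Each CHB inequality credits an agent with the pieces of her coalition partners. If that credit is multiplied by $\gamma$, connected allocations still exist for all $\gamma\ge1/2$. Yet for every $n\ge3$, a deterministic bounded protocol can find them if and only if $\gamma\ge1$.

## 1 Introduction

In the cake-cutting problem of Steinhaus [Ste48], $n$ agents with additive valuations $V_1,\dots,V_n$ divide the interval $[0,1]$. When the cake represents time or land, it is natural to require a *connected* allocation, in which each agent receives one interval.

This requirement has very different consequences for the two standard fairness notions. Connected proportional allocations can be computed with $O(n\log n)$ Robertson–Webb queries [EP84]. Connected envy-free allocations always exist [Str80, Woo80, Su99], but Stromquist [Str08] proved that no finite protocol finds them for $n\ge3$.

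Mehra and Psomas [MP25] introduced a hierarchy between the two. An allocation $A$ is CHB-$k$ if, for every coalition $S$ of at most $k$ agents, each member values the pieces outside $S$ at most $\frac{n-|S|}{n-|S|+1}$ in total. CHB-$1$ is proportionality, and envy-freeness implies CHB-$n$. They compute CHB-$n$ allocations with $O(n^4)$ queries, by making every piece worth at least $\frac1{2n}$ to every agent. Connected pieces cannot in general have this property. Still, connected CHB-$n$ allocations exist, because connected envy-free ones do. We therefore ask:

*At which level of the harmonic hierarchy do connected allocations become impossible to compute?*

### 1.1 Our contributions

We show that this happens at no level. However, an arbitrarily small strengthening of the top level, described next, already rules out bounded protocols.

For a complete allocation, the CHB inequality of an agent $i\in S\subsetneq N$ is the case $\gamma=1$ of
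$$V_i(A_i)+\gamma\sum_{j\in S\setminus\{i\}}V_i(A_j)\ \ge\ \frac1{n-|S|+1}.$$
We call the resulting notion $\gamma$-CHB-$n$. In Section 3 we observe that envy-freeness implies it for all $\gamma\ge1/2$. We also show that, for connected allocations, none of the constants $\frac m{m+1}$ can be replaced by a smaller constant valid for all $n>m$.

Section 4 contains the main upper bound (Theorem 3). A connected CHB-$n$ allocation can be computed from $O(n^3)$ Cut queries that are all fixed in advance. With $O(n/\epsilon)$ more queries, the allocation is also $\epsilon$-envy-free.

Approximating an envy-free allocation is not enough for this, because the CHB inequalities can be tight. However, an agent holding her favorite piece is close to violating one only if she sees $r$ pieces worth about $1/r$ each, and almost nothing else. In that case we use her marks at the multiples of $1/r$. Some interval between consecutive marks overlaps only one of the $r$ large pieces, and that piece is certain to be acceptable to her. Since $r$ is not known in advance, we ask for marks at all fractions with denominator at most $n$. Every partition then offers every agent a certifiably acceptable piece, and a fixed-point theorem gives a partition in which these pieces are distinct.

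Section 5 contains two lower bounds. Theorem 4 shows that one-round protocols need $\Omega(n^3)$ queries for connected CHB-$k$ whenever $k\ge(\frac12+c)n$, for fixed $c>0$. This holds even for randomized protocols with constant success probability. Theorem 5 shows that, for $\gamma<1$ and $n\ge3$, no deterministic bounded protocol finds connected $\gamma$-CHB-$n$ allocations.

In Section 6 we reduce the number of queries to $O(kn^2)$ for CHB-$k$ (Theorem 6). By the $\Omega(n^2)$ lower bound of [MP25], this is optimal for every fixed $k\ge2$, even among adaptive deterministic protocols.

| Connected allocations | One round | Adaptive |
|---|---|---|
| Proportional | $\Theta(n^2)$ [BBKP14, BPR20] | $O(n\log n)$ [EP84] |
| CHB-$k$, fixed $k\ge2$ | $\Theta(n^2)$ [∗], [MP25] | $\Theta(n^2)$ [∗], [MP25] |
| CHB-$n$ | $\Theta(n^3)$ [∗] | $O(n^3)$ [∗], $\Omega(n^2)$ [MP25] |
| $\gamma$-CHB-$n$, $\frac12\le\gamma<1$ | impossible [∗] | no bounded protocol [∗] |
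| Envy-free | impossible [Str08] | no finite protocol [Str08] |

*Table 1: Deterministic query complexity for $n\ge3$. The symbol [∗] indicates a bound proved here.*

Our upper bounds count queries only. The final step of the protocol is an exhaustive search, and we do not claim polynomial running time. We also leave open where between $n^2$ and $n^3$ the adaptive complexity of connected CHB-$n$ lies.

### 1.2 Related work

The closest work is [MP25]. Since it appeared, envy-free allocations have been shown to be computable with polynomially many queries, in expectation by Mackenzie and Suzuki [MS26a] and deterministically by Aziz [Azi26]. These protocols also give CHB-$n$, but by Stromquist's theorem they cannot always return connected pieces. To our knowledge, no bounded protocol for general $n$ was known even for connected CHB-$2$.

Brânzei and Nisan [BN22] find connected $\epsilon$-envy-free allocations with $O(n/\epsilon)$ queries, by collecting a uniform grid of quantiles and searching offline. We follow this outline; the new ingredient is a choice of quantiles that removes the error altogether. Mackenzie and Suzuki [MS26b] give the current bounds in terms of $\epsilon$ for a fixed number of agents. Chèze [Che25] studies a different scale between proportionality and envy-freeness, and asks where Stromquist's impossibility begins on it. We do not address that scale.

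Simultaneous protocols were introduced by Balkanski et al. [BBKP14], who obtain proportionality from marks at the multiples of $1/n$. Brânzei, Paparas and Recker [BPR20] study connected proportional division in any given number of rounds.

The gadget in Theorem 4 adapts the sorting instances of Woeginger and Sgall [WS07]. Theorem 5 builds on the idea behind Stromquist's rigid measure systems [Str08], and on the shrinking-interval adversaries of [Str08, BN22]. Agents with two preferred regions, arranged in a cycle, also appear in hardness constructions for envy-freeness; see [MS26b], which credits this device to Kawase, Roy and Sanpui.

## 2 Preliminaries

Let $N=[n]=\{1,\dots,n\}$, with $n\ge2$. Each valuation $V_i$ is a probability measure on $[0,1]$ with a density, and $F_i(x)=V_i([0,x])$. For an allocation $A$ and $S\subseteq N$, let $A_S=\bigcup_{i\in S}A_i$. Define
$$\Delta=\{x=(x_0,\dots,x_n):0=x_0\le x_1\le\dots\le x_n=1\}.$$
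The $j$-th *piece* of $x\in\Delta$ is $[x_{j-1},x_j]$; shared endpoints are immaterial. A **connected allocation** is a vector $x\in\Delta$ together with a bijection from agents to pieces. In particular, it is always complete.

We use the following standard form of the existence theorem for envy-free divisions, in which preferences may depend on the whole partition.

**Lemma 1** ([Str80, Woo80]; see [Su99])**.** *Let $C_{ij}\subseteq\Delta$, for $i,j\in[n]$, be closed sets. Suppose that $\bigcup_jC_{ij}=\Delta$ for each $i$, and that $x\in C_{ij}$ implies $x_{j-1}<x_j$. Then there are $x\in\Delta$ and a permutation $\pi$ with $x\in C_{i,\pi(i)}$ for all $i$.*

### 2.1 Robertson–Webb Model

A protocol accesses the valuations through two kinds of queries [RW98, WS07].

1. $\mathrm{Eval}_i([x,y])$ returns $V_i([x,y])$.
2. $\mathrm{Cut}_i(x,v)$ returns the smallest $y\ge x$ with $V_i([x,y])=v$, or reports that there is none.

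A protocol is **bounded** if its number of queries is at most a function of $n$. It is **one-round** if it chooses all its queries before seeing any answer. Our lower bounds allow queries and output cuts at arbitrary points.

### 2.2 Fairness notions

An allocation is **$\epsilon$-envy-free** if $V_i(A_j)\le V_i(A_i)+\epsilon$ for all $i,j$. We state CHB-$k$ in terms of the complement $T$ of the coalition.

**Definition 1** (CHB-$k$ [MP25])**.** An allocation is CHB-$k$ if $V_i(A_T)\le\frac{|T|}{|T|+1}$ for every $i$ and every $T\subseteq N\setminus\{i\}$ with $|T|\ge n-k$.

**Definition 2** ($\gamma$-CHB-$n$)**.** For $\gamma\ge0$, a complete allocation is $\gamma$-CHB-$n$ if $V_i(A_i)+\gamma V_i(A_{S\setminus\{i\}})\ge\frac1{n-|S|+1}$ for every $S\subsetneq N$ and every $i\in S$.

The names of these notions, and EF for envy-freeness, also denote the sets of complete allocations that satisfy them.

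## 3 Relations Between Fairness Notions

**Theorem 1.** *We have $1$-CHB-$n$ $=$ CHB-$n$. For $\frac12\le\gamma\le\gamma'$, we have EF $\subseteq$ $\gamma$-CHB-$n$ $\subseteq$ $\gamma'$-CHB-$n$. In particular, connected $\gamma$-CHB-$n$ allocations exist for all $\gamma\ge\frac12$.*

*Proof.* The equality follows by taking complements, and monotonicity in $\gamma$ is immediate.

Let $A$ be envy-free and $i\in S\subsetneq N$. Put $r=n-|S|+1\ge2$ and $\tau=V_i(A_{S\setminus\{i\}})$. For agent $i$, the piece $A_i$ is the best of $r$ pieces of total value $1-\tau$. Hence
$$V_i(A_i)+\gamma\tau\ge\tfrac1r+\left(\gamma-\tfrac1r\right)\tau\ge\tfrac1r.$$
The last assertion follows because connected envy-free allocations exist. ∎

With disconnected pieces, a perfect allocation keeps the value of any $m$ pieces at $m/n$. With connected pieces, the harmonic constants are the right ones.

**Theorem 2.** *Let $m\ge1$, and let $m+1$ divide $n$. There is an instance in which every connected allocation has an agent $i$ and a set $T$ of $m$ other agents with $V_i(A_T)\ge\frac m{m+1}$.*

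*Proof.* Split the agents into groups of size $m+1$. Give each group its own interval, disjoint from the others, and let the members' valuations be uniform on it. There are only $n-1$ cuts, so one of these intervals is covered by at most $m+1$ pieces.

Some member $i$ of that group has $V_i(A_i)\le\frac1{m+1}$. If $A_i$ is a covering piece, the other covering pieces are worth at least $\frac m{m+1}$. If it is not, the best $m$ covering pieces (or all of them, if there are fewer) are worth that much. Pad the set of their owners to size $m$. ∎

## 4 An Algorithm for Connected CHB-$n$

**Theorem 3.** *For every $\epsilon>0$, a deterministic one-round protocol computes a connected allocation that is both CHB-$n$ and $\epsilon$-envy-free, using $O(n^3+n/\epsilon)$ Cut queries. Taking $\epsilon=1$, connected CHB-$n$ allocations can be computed with $O(n^3)$ queries.*

An agent's view of a partition $x$ is the vector $F_i(x)=(F_i(x_0),\dots,F_i(x_n))\in\Delta$. For $z\in\Delta$ and $T\subseteq[n]$, write $w_z(T)=\sum_{j\in T}(z_j-z_{j-1})$. Given $k$ and $\epsilon$, call an index $j$ **fair at $z$** if

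- $w_z(T)\le\frac{|T|}{|T|+1}$ for all $T\subseteq[n]\setminus\{j\}$ with $|T|\ge n-k$, and
- $w_z(l)\le w_z(j)+\epsilon$ for all $l\in[n]$.

The protocol learns each view only up to a finite set of quantiles. Let $Q\subseteq[0,1]$ be finite, with $0,1\in Q$. For $y\in\Delta$, let $\mathrm{Box}(y)$ be the set of $z\in\Delta$ such that, for all indices $a$ and all $q\in Q$,
$$y_a\le q\ \Rightarrow\ z_a\le q,\qquad\quad y_a\ge q\ \Rightarrow\ z_a\ge q.$$
Note that $y\in\mathrm{Box}(y)$. An index is **safe at $y$** if it is fair at every $z\in\mathrm{Box}(y)$. This can be tested by finitely many linear programs. The set $Q$ is **$(k,\epsilon)$-sufficient** if every $y\in\Delta$ has a safe index.

> **Algorithm 1: Finding connected CHB-$k$ allocations**
>
> **Input:** a $(k,\epsilon)$-sufficient set $Q$.
>
> 1. For all $i\in N$ and $q\in Q\setminus\{0,1\}$, obtain the mark $m_i(q)=\mathrm{Cut}_i(0,q)$. Add the marks $m_i(0)=0$ and $m_i(1)=1$.
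> 2. Let $\hat F_i$ be the strictly increasing function that linearly interpolates $\hat F_i(m_i(q))=q$.
> 3. Search over all $x\in\Delta$ whose coordinates are marks, and over all permutations $\pi$, until $\pi(i)$ is safe at $\hat F_i(x)$ for every $i$.
> 4. Give piece $\pi(i)$ of $x$ to agent $i$.

**Lemma 2.** *Algorithm 1 makes at most $n|Q|$ queries, in one round, and returns a connected allocation that is CHB-$k$ and $\epsilon$-envy-free.*

*Proof.* Only step 1 makes queries. If $\hat F_i(x_a)\le q$, then $x_a\le m_i(q)$, so $F_i(x_a)\le q$. The same holds with the inequalities reversed. Thus $F_i(x)\in\mathrm{Box}(\hat F_i(x))$, and any allocation returned has the stated properties.

It remains to show that the search succeeds. Let $C_{ij}$ be the set of $x\in\Delta$ such that $j$ is safe at $\hat F_i(x)$. We check the hypotheses of Lemma 1.

- For each $i$, these sets cover $\Delta$, because $Q$ is sufficient.
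- If $j$ is safe at $y$, then taking $T=[n]\setminus\{j\}$ gives $w_y(j)\ge1/n$. So $x\in C_{ij}$ implies $x_{j-1}<x_j$.
- Since $Q$ is finite, for $y'$ close enough to $y$ every constraint of $\mathrm{Box}(y')$ is also a constraint of $\mathrm{Box}(y)$. Hence $\mathrm{Box}(y)\subseteq\mathrm{Box}(y')$. Safety therefore passes to limits, and $C_{ij}$ is closed.

Lemma 1 gives $x$ and $\pi$. Replace each $x_a$ by the largest mark, of any agent, that does not exceed it. This preserves the order of the cuts, and every weak inequality between a cut and a mark. Each agent's box can only shrink, so $\pi(i)$ remains safe. The resulting pair is among those examined in step 3. ∎

*Proof of Theorem 3.* Let $K=\max\{12n^2,\lceil16/\epsilon\rceil\}$ and $\eta=1/K$. Run Algorithm 1 with $k=n$ and
$$Q=\{a/r:1\le r\le n,\ 0\le a\le r\}\ \cup\ \{a/K:0\le a\le K\}.$$

**Query complexity.** We have $n|Q|=O(n^3+n/\epsilon)$.

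**Correctness.** By Lemma 2, we only need to show that $Q$ is $(n,\epsilon)$-sufficient. Fix $y\in\Delta$. A *run* is a set of consecutive indices. Two vectors in $\mathrm{Box}(y)$ differ by at most $\eta$ in each coordinate, so their values for any run differ by at most $2\eta$.

Let $j_0$ maximize $w_y(j_0)$. Throughout the box, $w_z(l)\le w_z(j_0)+4\eta$ for all $l$. So $j_0$ is safe unless there are $z^*\in\mathrm{Box}(y)$ and a set $T^*\not\ni j_0$ such that
$$w_{z^*}(T^*)>\tfrac{r-1}r,\qquad\text{where } r=|T^*|+1\in\{2,\dots,n\}.$$
Assume this happens, and let $B=T^*\cup\{j_0\}$.

Some $l\in T^*$ has $w_{z^*}(l)>\frac1r$. Therefore $w_y(j_0)>\frac1r-2\eta$, and $w_{z^*}(j_0)>\frac1r-4\eta$. On the other hand,
$$w_{z^*}(j_0)+w_{z^*}([n]\setminus B)<\tfrac1r.$$
It follows that $w_y(j_0)<\frac1r+2\eta$ and $w_{z^*}([n]\setminus B)<4\eta$. Consequently, for every $z\in\mathrm{Box}(y)$:

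**(a)** every index $l$ has $w_z(l)<\frac1r+4\eta$;

**(b)** every run disjoint from $B$ has value less than $6\eta$.

Partition $[n]$ into consecutive runs $W_1,\dots,W_r$, each containing exactly one element of $B$. Let $[s_{a-1},s_a]$ be the union of the pieces of $y$ indexed by $W_a$, so that $s_0=0$ and $s_r=1$. Take the smallest $a\ge1$ with $s_a\ge a/r$. Then $s_{a-1}\le(a-1)/r$. Both fractions belong to $Q$, so $w_z(W_a)\ge1/r$ throughout the box.

Let $j$ be the element of $B\cap W_a$. The set $W_a\setminus\{j\}$ consists of at most two runs disjoint from $B$. Hence, for every $z\in\mathrm{Box}(y)$:

**(c)** $w_z(B\setminus\{j\})\le\frac{r-1}r$, and $w_z(j)>\frac1r-12\eta$.

We claim that $j$ is safe. By (a) and (c), its envy is at most $16\eta\le\epsilon$. Let $z\in\mathrm{Box}(y)$, and let $T\not\ni j$ have size $m$.

- If $m\ge r$, then $r\le n-1$, so $12\eta\le\frac1{r(r+1)}$. By (c), $w_z(j)\ge\frac1{r+1}$. Thus $w_z(T)\le\frac r{r+1}\le\frac m{m+1}$.
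- If $m\le r-2$, then by (a) each piece has value at most $\frac1r+4\eta\le\frac1{r-1}\le\frac1{m+1}$. Thus $w_z(T)\le\frac m{m+1}$.
- If $T=B\setminus\{j\}$, the required bound is in (c).
- Otherwise $m=r-1$ and $T$ contains an index outside $B$. By (a) and (b),
$$w_z(T)\le(r-2)\left(\tfrac1r+4\eta\right)+6\eta\le\tfrac{r-2}r+4r\eta\le\tfrac{r-1}r.$$

So every $y$ has a safe index. ∎

The third case is the only one with no slack. There, the pieces of $W_a$ other than $j$ must be counted at their full value. Theorem 5 shows that no bounded protocol can do without this full credit.

## 5 Lower Bounds

We first show that the cubic cost of Theorem 3 is unavoidable in one round.

**Theorem 4.** *Fix $c>0$, and let $(\frac12+c)n\le k\le n$. Suppose that a randomized one-round protocol makes at most $q$ queries and, on every instance, returns a connected CHB-$k$ allocation with probability at least $p$. Then $q=\Omega(pn^3)$, where the implied constant depends only on $c$.*

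*Proof.* We may assume that $c\le1/4$ and that $n$ is large. Let $\sigma=\frac1{2n^2}$, and let $M$ be a large integer.

**A gadget.** Consider $r$ agents, $2\le r\le n$, with *ranks* $1,\dots,r$. Divide an interval into *stations* $0,\dots,r$ and *bulks* $1,\dots,r$, with bulk $a$ between stations $a-1$ and $a$. Each station contains $r+2M$ disjoint closed intervals, called *slots*, numbered from left to right.

Each agent uses one slot per station. At stations $0$ and $r$, rank $t$ uses slot $t$. Every other station $a$ has a *secret* $h_a\in\{0,\dots,M-1\}$. At such a station, rank $t$ uses

- slot $t$, if $t<a$;
- slot $t+2h_a$, if $t\in\{a,a+1\}$;
- slot $t+2M$, if $t>a+1$.

At every station, higher ranks use slots further to the right. Each agent spreads value $\sigma$ uniformly on each of her slots, and value $b=\frac{1-(r+1)\sigma}r$ uniformly on each bulk. Note that $b+\sigma=\frac{1-\sigma}r<\frac1r$.

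**Claim 1.** *Suppose the $r$ agents receive non-overlapping intervals, each worth at least $1/r$ to its owner. Then, for $1\le a<r$, the right endpoint of the interval of rank $a$ determines $h_a$.*

*Proof.* An interval that overlaps at most one of its owner's slots must draw value more than $b$ from the bulks. An interval that overlaps two of them contains a whole bulk. The agents agree on the bulks, whose total value is $rb$. Hence each interval contains one bulk, overlaps no other, and overlaps its owner's slots in both adjacent stations.

Let $e_a$ be the right endpoint of the interval containing bulk $a$. At station $a$, the point $e_a$ lies after the start of the slot of the owner of bulk $a$. It lies before the end of the slot of the owner of bulk $a+1$. So the first of these owners has the smaller rank. As this holds for all $a$, bulk $a$ goes to rank $a$.

Thus $e_a$ lies in the convex hull of slots $a+2h_a$ and $a+1+2h_a$. These hulls are disjoint for different values of $h_a$. ∎

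**The distribution.** Euler's function $\varphi$ satisfies
$$\sum_{r\le n}\ln\frac r{\varphi(r)}=\sum_{\ell\text{ prime}}\Big\lfloor\frac n\ell\Big\rfloor\ln\frac\ell{\ell-1}\le n\sum_{\ell\ge2}\frac1{\ell(\ell-1)}=n.$$
So at most $cn/2$ integers $r\le n$ have $\varphi(r)<e^{-2/c}r$; call them exceptional. Let $G$ be the set of integers $r$ with $|r-n/2|<cn$ such that neither $r$ nor $n-r$ is exceptional. Then $|G|\ge cn-1$, and $G$ is invariant under $r\mapsto n-r$. Every $r\in G$ satisfies $\varphi(r)\ge e^{-2/c}n/4$ and $r-1\ge n-k$.

Draw $r\in G$ uniformly. Divide the cake into $M$ equal intervals and choose one, $J$, uniformly. In its interior, place two disjoint gadgets of sizes $r$ and $n-r$. Assign the agents to the $n$ available ranks by a uniformly random bijection. Draw all secrets uniformly. All these choices are independent.

**Claim 2.** *In every connected CHB-$k$ allocation, at least one of the gadgets satisfies the hypothesis of Claim 1.*

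*Proof.* At most one piece overlaps both gadgets. So some gadget, of size $s$ say, is overlapped by at most $s$ pieces. By proportionality, these are exactly the pieces of its $s$ members. Since $s-1\ge n-k$, each member values the other $s-1$ pieces at most $\frac{s-1}s$ in total. Her own piece is therefore worth at least $1/s$. ∎

**What the queries reveal.** By averaging, some deterministic one-round protocol with at most $q$ queries succeeds on this distribution with probability at least $p$. Except with probability $2q/M$, no endpoint of an Eval query and no starting point of a Cut query lies in the interior of $J$. In that case, the only answers that can depend on the secrets are those to Cut queries starting left of $J$. Such a query with value $v>0$ returns the agent's $v$-quantile.

In a gadget of size $s$, an agent's slot at station $a$, for $1\le a<s$, occupies the quantiles
$$[a(b+\sigma),\,a(b+\sigma)+\sigma]\subseteq\left(\tfrac as-\sigma,\ \tfrac as+\sigma\right).$$
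Call the open interval on the right the *window* of $a/s$. Say that station $a$ is *probed* if some Cut query to rank $a$ or $a+1$ of this gadget has its value in this window. Whether a station is probed does not depend on the secrets. If it is not probed, the answers do not depend on its secret, so the output identifies that secret with probability at most $1/M$.

Let $E_1$ and $E_2$ be the events that all secret-bearing stations of the first and of the second gadget, respectively, are probed. Claims 1 and 2 give
$$p\le\frac{2q+2}M+\Pr[E_1]+\Pr[E_2].$$

Let $q_s$ count the Cut queries whose value lies in the window of a reduced fraction with denominator $s$. Distinct fractions with denominators at most $n$ differ by at least $2\sigma$, so their windows are disjoint. Hence $\sum_{s\in G}q_s\le q$.

Condition on a given gadget having size $s$. Each of these $q_s$ queries probes the corresponding station with probability $2/n$. By Markov's inequality, all $\varphi(s)$ stations with index coprime to $s$ are probed with probability at most $\frac{2q_s}{n\varphi(s)}$. The size of each gadget is uniform on $G$, so
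$$\Pr[E_1]+\Pr[E_2]\le\frac2{|G|}\sum_{s\in G}\frac{2q_s}{n\varphi(s)}\le\frac{16e^{2/c}\,q}{n^2(cn-1)}.$$
Letting $M\to\infty$ proves the theorem. ∎

The second lower bound applies to adaptive protocols.

**Theorem 5.** *Fix $n\ge3$ and $\gamma\ge0$. A deterministic bounded protocol for connected $\gamma$-CHB-$n$ allocations exists if and only if $\gamma\ge1$.*

*Proof.* For $\gamma\ge1$, use Theorems 1 and 3. For the converse we may assume $\frac12\le\gamma<1$, since decreasing $\gamma$ only strengthens the requirement. Put $R=\frac\gamma{1-\gamma}\ge1$. The inequality for $S=N\setminus\{j\}$ rearranges to
$$\tfrac12-V_i(A_i)\ \le\ R\left(\tfrac12-V_i(A_j)\right)\qquad(i\ne j).\tag{1}$$
We use only these inequalities. We will show that they force a protocol to locate the zero of a hidden function to any prescribed precision.

**The instances.** Call $g:[0,1]\to[-1,1]$ *admissible* if it is continuous and piecewise linear, with $g(0)=1$, $g(1)=-1$, and all slopes in $[-3,-\frac32]$. Define
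$$P(t)=t+\frac{g(t)-1}4,\qquad H(t)=1-t-g(t).$$
Both functions are strictly increasing, $P$ from $0$ to $\frac12$ and $H$ from $0$ to $1$.

Divide the cake into $2n-1$ equal intervals $I_1,C_1,I_2,\dots,C_{n-1},I_n$. We call the $I_p$ *sites* and the $C_p$ *corridors*. Each corridor has a local coordinate $t\in[0,1]$, increasing from left to right. The sites of agent $p<n$ are $I_p$ and $I_{p+1}$, and those of agent $n$ are $I_n$ and $I_1$. Agents and sites thus alternate around a single cycle.

For a small $\eta>0$ and an odd positive integer $L$, prescribe the cumulative values on two corridors per agent:

| Agent | First corridor | Second corridor |
|---|---|---|
| $p\le n-2$ | $F_p=\frac12-\eta(1-t)^L$ on $C_p$ | $F_p=1-\eta(1-t)^L$ on $C_{p+1}$ |
| $n-1$ | $F_{n-1}=\eta P(t)^L$ on $C_{n-2}$ | $F_{n-1}=\frac12+\eta(t-\frac14)^L$ on $C_{n-1}$ |
| $n$ | $F_n=\frac12-\eta(1-t)^L$ on $C_1$ | $F_n=\frac12+\eta H(t)^L$ on $C_{n-1}$ |

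An agent's density is constant on each of her sites, and zero outside her two sites and two corridors. This determines the valuations. Each of an agent's sites is worth between $\frac12-\eta$ and $\frac12$ to her, so the rest of the cake is worth at most $2\eta$.

Set $d_0=0$ and $d_{m+1}=6R(d_m+\eta)$. Fix $\eta>0$ so small that $d_n<\frac12$. Let $\zeta=(R+1)^{1/L}-1$. We choose $L$ at the end, large enough in particular that $\zeta<\frac14$.

**Claim 3.** *In a connected allocation satisfying (1), one of the following holds:*

*(I) every agent $p$ receives piece $p$;*

*(II) every agent $p<n$ receives piece $p+1$, and agent $n$ receives piece $1$.*

*Proof.* Say that an agent *$d$-owns* a site if her piece contains at least a $1-d$ fraction of it. Suppose that agent $j$ $d$-owns a site of an agent $i\ne j$. Then $V_i(A_j)\ge\frac12-\eta-\frac d2$, so (1) gives $V_i(A_i)\ge\frac12-R(\eta+\frac d2)$.

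Agent $i$ gets at most $d/2$ from this site, and at most $2\eta$ from outside her sites. She therefore $d'$-owns her other site, where
$$d'=(R+1)d+(2R+4)\eta\le6R(d+\eta).$$

There are $n$ sites and $n-1$ cuts, so some site is $0$-owned. One of the two agents of this site is not its owner. Starting with her, apply the previous step $n$ times around the cycle. Each agent then holds more than half of the next site in the direction of travel. The pieces appear in the same order as these sites, so the two directions give (I) and (II). ∎

For cuts $x\in\Delta$, let $t_p$ be the local coordinate of $x_p$ in $C_p$. Set $t_p=0$ if $x_p$ lies to the left of $C_p$, and $t_p=1$ if it lies to the right. Write $u=t_{n-2}$ and $v=t_{n-1}$.

**Claim 4.** *Every connected allocation satisfying (1) has $|g(v)|\le(n+1)\zeta$.*

*Proof.* We repeatedly use two consequences of monotonicity, for any $F_i$ tabulated on $C_p$.

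- If $t_p>0$, then $F_i(x_p)$ is at least the tabulated value at $t_p$.
- If $x_p$ is not to the right of $C_p$, and in particular if $t_p<1$, then $F_i(x_p)$ is at most that value.

The *deficit* of a piece is $\frac12$ minus its value. For agent $p\le n-2$, put
$$\theta_p=F_p(x_{p-1})\ge0,\qquad\alpha_p=\tfrac12-F_p(x_p),\qquad\beta_p=1-F_p(x_{p+1})\ge0.$$
Her deficits for pieces $p$ and $p+1$ are $\alpha_p+\theta_p$ and $\beta_p-\alpha_p$.

For agent $n-1$, put $\theta=F_{n-1}(x_{n-2})\ge0$ and $\alpha=F_{n-1}(x_{n-1})-\frac12$. Her deficits for pieces $n-1$ and $n$ are $\theta-\alpha$ and $\alpha$.

*Case (I).* For $p\le n-2$, inequality (1) reads $\alpha_p+\theta_p\le R(\beta_p-\alpha_p)$, so $\alpha_p\le\beta_p$. If $t_p<t_{p+1}$, we would have
$$\alpha_p\ge\eta(1-t_p)^L>\eta(1-t_{p+1})^L\ge\beta_p.$$
Hence $t_1\ge\dots\ge t_{n-1}=v$.

For agent $n-1$, inequality (1) gives $0\le\theta\le(R+1)\alpha$. As $L$ is odd, this forces $v\ge\frac14$. For agent $n$, it gives
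$$\eta H(v)^L\le F_n(x_{n-1})-\tfrac12\le R\left(\tfrac12-F_n(x_1)\right)\le R\eta(1-v)^L.$$
So $H(v)\le1-v+\zeta$, that is, $g(v)\ge-\zeta$. In particular $v<1$. Returning to agent $n-1$, and using $u\ge v$,
$$\eta P(v)^L\le\theta\le(R+1)\alpha\le(R+1)\eta\left(v-\tfrac14\right)^L.$$
So $P(v)\le v-\frac14+\zeta$, that is, $g(v)\le4\zeta$.

*Case (II).* For $p\le n-2$, inequality (1) reads $\beta_p\le(R+1)\alpha_p+R\theta_p$.

We show by induction on $p\le n-2$ that $\theta_p=0$ and that $x_p$ is not to the right of $C_p$. First, $\theta_p=0$, because either $p=1$ or $x_{p-1}$ is not to the right of $C_{p-1}$. Then $0\le\beta_p\le(R+1)\alpha_p$, so $\alpha_p\ge0$. Since $F_p>\frac12$ to the right of $C_p$, the induction step follows.

Next, $t_{p+1}\ge t_p-\zeta$ for $p\le n-2$. This is trivial if $t_p=0$ or $t_{p+1}=1$. Otherwise it follows from
$$\eta(1-t_{p+1})^L\le\beta_p\le(R+1)\alpha_p\le(R+1)\eta(1-t_p)^L.$$
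Therefore $u\le v+\zeta$ and $t_1\le v+(n-2)\zeta$.

For agent $n-1$, inequality (1) reads $\alpha\le R(\theta-\alpha)$, so $\alpha\le\theta$. If $v>0$, this gives $\eta(v-\frac14)^L\le\eta P(u)^L$. Hence $v-\frac14\le P(u)$, which also holds when $v=0$.

If $u\le v$, then $v-\frac14\le P(v)$, so $g(v)\ge0$. If $u>v$, then $g(v)\ge g(u)\ge4(v-u)\ge-4\zeta$. In both cases $g(v)\ge-4\zeta>-1$, and so $v<1$.

Finally, for agent $n$,
$$\eta(1-t_1)^L\le\tfrac12-F_n(x_1)\le R\left(F_n(x_{n-1})-\tfrac12\right)\le R\eta H(v)^L.$$
Thus $1-t_1\le H(v)+\zeta$, which gives $g(v)\le t_1-v+\zeta\le(n-1)\zeta$.

Since $n+1\ge4$, the claim holds in both cases. ∎

A *probe* names a line that is vertical or has slope $-1$ or $-4$, and learns its intersection with the graph of $g$.

**Claim 5.** *For every deterministic strategy that makes at most $m$ probes and outputs $v\in[0,1]$, there is an admissible $g$ on which $|g(v)|\ge100^{-m}/20$.*

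*Proof.* The adversary maintains an admissible function and an interval $[z-h,z+h]$ on which the function equals $-2(t-z)$. Its *rectangle* is $[z-h,z+h]\times[-2h,2h]$. Initially $z=h=\frac12$.

The function has two *children*, with $z'=z\pm h/10$ and $h'=h/100$. A child agrees with its parent outside $(z-h,z+h)$, equals $-2(t-z')$ on $[z'-h',z'+h']$, and is linear on the two remaining intervals. The slopes there are $-1.98/1.09$ and $-1.98/0.89$, so both children are admissible. The graphs of all descendants of a function agree outside its rectangle.

The children's rectangles are separated horizontally by $0.18h$, and both lie in a horizontal strip of height $0.04h$. No probe line meets both. The adversary moves to a child whose rectangle the line misses, and answers according to that child. The answer remains correct for all descendants of that child.

When the strategy outputs $v$, we have $h\ge100^{-m}/2$. One of the two current children has its zero at distance at least $h/10$ from $v$. For that child, $|g(v)|\ge h/10$. ∎

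Suppose now that some protocol always finishes within $q$ queries. Choose an odd $L$ such that $(n+1)\zeta<100^{-2q}/20$.

The values of the $F_i$ at the ends of the corridors do not depend on $g$. Evaluating any $F_i$ at a point takes at most one vertical probe. Inverting it takes at most one probe, since $P(t)=\text{const}$ and $H(t)=\text{const}$ describe intersections with lines of slope $-4$ and $-1$. Each Robertson–Webb query can therefore be answered with at most two probes.

By Claim 4, the protocol yields a strategy with at most $2q$ probes that achieves $|g(v)|<100^{-2q}/20$ for every admissible $g$. This contradicts Claim 5. ∎

The threshold is caused by connectivity. With disconnected pieces, Theorem 1 and any bounded envy-free protocol [AM16, Azi26] give $\gamma$-CHB-$n$ for all $\gamma\ge\frac12$.

## 6 Algorithms for Lower Levels of the Hierarchy

For small $k$, even the uniform grid used in Theorem 3 is too expensive. We replace it by $O(k)$ coarse grids, with two extra marks beside each grid point.

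**Theorem 6.** *For $1\le k\le n$, a deterministic one-round protocol computes a connected CHB-$k$ allocation using $O(kn^2)$ Cut queries.*

*Proof.* If $n<16$ or $k>n/8$, use Theorem 3. Otherwise, let $\tau=\frac1{2n^2}$ and run Algorithm 1 with $\epsilon=1$ and
$$Q=[0,1]\cap\left\{\frac aD+e\tau:\ 4(n-k)\le D\le4n,\ \ 0\le a\le D,\ \ e\in\{-1,0,1\}\right\},$$
where $a$ and $D$ are integers.

**Query complexity.** We have $|Q|\le3(4k+1)(4n+1)$, so $n|Q|=O(kn^2)$.

**Correctness.** We show that $Q$ is $(k,1)$-sufficient; the envy condition is vacuous. Fix $y\in\Delta$. The *span* of a run is the union of the closed pieces of $y$ that it indexes.

A run is a *block* if its span contains two points of $Q$ at distance at least $\tau$. A block is *fat* if its span contains two such points at distance at least $\frac1{4n}$, and *thin* otherwise. Throughout $\mathrm{Box}(y)$, a block has value at least $\tau$, and a fat block has value at least $\frac1{4n}$.

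The run $[n]$ is a block. Partition $[n]$ into as many blocks as possible, say $f$ fat ones and $t$ thin ones. Put
$$D=\max\{4f+t,\ 4(n-k)\}\le4n,\qquad\ell=D/4.$$

The span of a thin block contains at most one of the $D+1$ points $a/D$. The spans of the fat blocks therefore contain at least $D+1-t\ge4f+1$ of them, and some fat block $W$ contains five. So the span of $W$ contains an interval $[c,c+1/\ell]$ whose endpoints are multiples of $1/D$.

No coordinate of $y$ lies in $[c+\tau,\,c+1/\ell-\tau]$, since splitting $W$ there would produce two blocks. This interval is thus contained in a single piece $j\in W$. For every $z\in\mathrm{Box}(y)$,
$$w_z(W)\ge\frac1\ell,\qquad w_z(j)\ge\frac1\ell-2\tau.\tag{2}$$

We claim that $j$ is safe. Let $T\not\ni j$ have size $s-1$, where $n-k+1\le s\le n$, and let $S=[n]\setminus T$. We must show that $w_z(S)\ge1/s$. Note that both $s$ and $\ell$ lie in $[\frac78n,n]$.

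If $\ell=n-k$, then (2) gives $w_z(j)\ge\frac1{n-k}-\frac1{n^2}\ge\frac1{n-k+1}\ge\frac1s$. If $S$ contains a whole fat block other than $W$, then, since $n\ge16$,
$$w_z(S)\ge\frac1n-\frac1{n^2}+\frac1{4n}\ge\frac8{7n}\ge\frac1s.$$

In the remaining case, $\ell=f+t/4$, and $T$ meets each of the $f-1$ other fat blocks. So $d=s-f$ is non-negative, and $T$ meets at most $d$ blocks among $W$ and the thin blocks. Since $n^2/2\le s\ell\le n^2$,
$$\frac1s-\frac1\ell=\frac{t-4d}{4s\ell}\le\tau\cdot\max\left\{t-4d,\ \frac{t-4d}2\right\}.\tag{3}$$

If $d=0$, then $S$ contains $W$ and all the thin blocks. Hence $w_z(S)\ge\frac1\ell+t\tau$, which is at least $1/s$ by (3).

If $d\ge1$, each thin block met by $T$ lowers this estimate by $\tau$. By (2), meeting $W$ lowers it by at most $2\tau$. Hence $w_z(S)\ge\frac1\ell+(t-d-1)\tau$. For $d\ge1$ and $t\ge0$, the number $t-d-1$ is at least both $t-4d$ and $(t-4d)/2$. So (3) again gives $w_z(S)\ge1/s$.

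Thus $j$ is safe, and Lemma 2 completes the proof. ∎

Every deterministic protocol for CHB-$2$ needs $\Omega(n^2)$ queries, even if it is adaptive and may use disconnected pieces [MP25, Theorem 5]. For every fixed $k\ge2$, connectivity and a single round can therefore both be had at the cost of a constant factor in the number of queries.
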